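# Inertial alternating forward–backward splitting for linearly constrained problems at the critical penalty growth

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the alternating forward–backward penalty method of Molinari, Peypouquet and Roldan for linearly constrained, smooth plus nonsmooth convex problems in Hilbert spaces that admit a primal-dual solution. We extend their convergence theorem to inertial iterations, including the Nesterov-type variant they left open. Take momentum $1-\alpha/(n+n_0)$ with $\alpha>2$, step sizes proportional to $n^{-q}$, exact subiterations, and a relaxation parameter below an explicit bound. Then the iterates converge weakly to a solution for every such problem if, and only if, $1\le q\le 2$. At the critical exponent $q=1$, the usual summability condition on the steps fails. For this exponent, the objective error and the constraint violation of the last iterate are $O(1/n)$, and the rescaled residuals converge strongly to the Lagrange multiplier of least norm.

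**Keywords** Convex optimization · Forward–backward splitting · Penalty methods · Nesterov acceleration

## 1 Introduction

Quadratic penalization is a simple way to incorporate an affine constraint into a first-order method. In a *diagonal* scheme, one performs a single iteration on the penalized function and then increases the penalty parameter. No multiplier is stored and no operator is inverted. The outcome depends on how fast the parameter grows: slow growth delays feasibility, while fast growth may suppress the influence of the objective function.

When the objective is the sum of two functions of separate variables, the two blocks can be updated in turn. Following the proximal scheme in [2], Molinari, Peypouquet and Roldan [15] combined a gradient step for a smooth block with a proximal step for a nonsmooth one, using step sizes $\lambda_n$ and penalty parameters $\gamma/\lambda_n$. They proved weak convergence when a primal-dual solution exists, $(\lambda_n)$ is nonincreasing and square-summable, and $(1/\lambda_n)$ has bounded increments. Their rate concerns the Lagrangian gap at the best or the averaged iterate, and is slower than $n^{-1/2}$. They also proposed adding Nesterov's extrapolation, and left the convergence and the acceleration of this variant as open questions [15, Remark 12].

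Two lines of research bear on these questions. In the first, accelerated penalty methods with $\lambda_n$ of order $1/n$ are shown to reduce the objective error and the constraint violation of the last iterate at the rate $O(1/n)$. See Tran-Dinh [17] for an alternating method in finite dimension, and also [11]. These estimates do not give convergence of the iterates. The second line, due to Merchav, Sabach and Teboulle [14] and to Boţ, Chenchene, Csetnek and Hulett [6], deals with non-alternating schemes for bilevel problems. In [6], weak convergence is proved for $\alpha>3$ under a condition of Attouch–Czarnecki type [3]. For a quadratic penalty, this condition amounts to $\sum n\lambda_n^2<+\infty$. It therefore excludes $\lambda_n=1/n$, and the rate obtained for the objective is slower than $1/n$. The recent schemes in [7] also rely on a summability condition of this type. Neither line covers the variant proposed in [15], whose two subiterations evaluate the penalty term at different points.

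In this work, we prove a convergence theorem for a family of inertial iterations. It contains [15, Theorem 1] and answers both questions. Assume that a primal-dual solution exists, the relaxation parameter is below an explicit bound, and the errors satisfy a weighted summability condition. For Nesterov's extrapolation with $\alpha>2$ and $\lambda_n=an^{-q}$, we obtain the following:

1. The iterates converge weakly for $1\le q\le2$. This includes the critical exponent $q=1$, and requires neither a growth condition nor a closed range.
2. For $q=1$, we identify the leading terms, of order $1/n$, of the objective error and of the residual. The Lagrangian gap is $o(1/n)$, and the rescaled residuals converge strongly to the multiplier of least norm.
3. The range of exponents is exact. For each $q\in(0,1)$, which includes the value used in the experiments of [15], there is a problem on which the exact iterates diverge from every starting point.

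The order $1/n$ is not new in itself, and primal-dual and fixed-point methods are known to combine comparable rates with convergent iterates [8,13]. Our contribution is to reach the critical growth with an inertial penalty scheme, and to show that it cannot be passed.

Several ingredients come from earlier work. The energy for the inertial terms follows [1,4,9]. The cancellation of the penalty terms at the critical growth appears in [17], and the idea of reading a two-block iteration as a single step appears in [10]. To these we add a change of variables suited to the method of [15], and a comparison with moving points that makes the energy vanish without the summability condition.

This paper is organized as follows: Sect. 2 presents the algorithm and the main theorem. Section 3 contains the proof and the resulting rates. In Sect. 4, we give the examples that delimit the admissible parameters.

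## 2 Algorithm, hypotheses and main result

Let $X$, $Y$ and $Z$ be real Hilbert spaces, and let $c\in Z$. For $u=(x,y)\in X\times Y$, write $F(u)=f(x)+g(y)$ and $Mu=Ax+By$. We consider the problem

$$\min\{F(u): Mu=c\},\tag{$\mathcal P$}$$

and denote its solution set by $\mathcal S$ and its optimal value by $F_*$.

The inertia is described by a sequence $(\tau_n)_{n\ge0}$. Starting from arbitrary $u_0,u_1$, the iterates $u_n=(x_n,y_n)$ satisfy, for $n\ge1$,

$$(\tilde x_n,\tilde y_n)=u_n+\beta_n(u_n-u_{n-1}),\qquad \beta_n=\frac{\tau_{n-1}-1}{\tau_n},\tag{1}$$

$$x_{n+1}=\tilde x_n-\lambda_n\nabla f(\tilde x_n)-\gamma A^*(A\tilde x_n+B\tilde y_n-c),\tag{2}$$

$$y_{n+1}-\tilde y_n+\gamma B^*(Ax_{n+1}+By_{n+1}-c)\in-\lambda_n\partial_{\eta_n}g(y_{n+1}).\tag{3}$$

Here $\eta_n\ge0$, and $\xi\in\partial_\eta g(\bar y)$ means that $g(y)\ge g(\bar y)+\langle\xi,y-\bar y\rangle-\eta$ for all $y\in Y$.

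The choice $\tau_n\equiv1$ gives the algorithm in [15]. The choice $\tau_n=(n+n_0)/(\alpha-1)$, with $n_0\ge\alpha-1$, gives Nesterov's coefficients $\beta_n=1-\alpha/(n+n_0)$, as in [15, Remark 12].

We shall work under the following assumptions:

**Hypothesis (H):**

- $(\mathbf H_1)$ The function $f:X\to\mathbf R$ is convex and has an $L$-Lipschitz gradient, with $L>0$. The function $g:Y\to\mathbf R\cup\{+\infty\}$ is proper, convex and lower-semicontinuous. The operators $A:X\to Z$ and $B:Y\to Z$ are linear and bounded.
- $(\mathbf H_2)$ There exists $(x,y,z)$ such that
$$-A^*z=\nabla f(x),\qquad -B^*z\in\partial g(y),\qquad Ax+By=c.\tag{4}$$
- $(\mathbf H_3)$ The sequence $(\tau_n)$ is nondecreasing, $\tau_0\ge1$, and $\tau_{n+1}-\tau_n\to\nu\in[0,1)$. We write $\beta=\lim\beta_n$, which equals $1$ exactly when $(\tau_n)$ is unbounded.
- $(\mathbf H_4)$ The sequence $(\lambda_n)$ is positive and nonincreasing, and one of the following holds:
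  - (a) With $T_n=2\sum_{k=0}^{n-1}\tau_k$, we have $\inf T_n\lambda_n>0$, $\ \lambda_n-\lambda_{n+1}=O(\lambda_n\tau_n/T_n)$, and
  $$\sum_n\left(\frac{\lambda_{n+1}\sqrt{T_{n+1}}}{\lambda_n\sqrt{T_n}}-1\right)_+<+\infty.$$
  - (b) The sequence $(\tau_n)$ is bounded, $(\lambda_n)\in\ell^2$, and $\frac1{\lambda_{n+1}}-\frac1{\lambda_n}\le\Lambda$ for some $\Lambda>0$. In this case, we set $T_n=1/(\Lambda\lambda_n)$.
- $(\mathbf H_5)$ The relaxation parameter $\gamma>0$ satisfies $\gamma\|A\|^2<\frac{2(1+\beta)}{1+2\beta}$.
- $(\mathbf H_6)$ The errors satisfy $\sum T_n\lambda_n\eta_n<+\infty$.

The hypotheses of [15, Theorem 1] imply (H) with $\tau_n\equiv1$ and alternative (b). Alternative (a) always admits the *critical* steps $\lambda_n=aT_n^{-1/2}$, with $a>0$. For Nesterov's coefficients, $(\mathbf H_3)$ means $\alpha>2$, and $(\mathbf H_5)$ reads $\gamma\|A\|^2<4/3$. Steps of a similar size have been used heuristically for FISTA in [12].

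The set of multipliers
$$\mathcal Z=\{z\in Z: F(u)+\langle z,Mu-c\rangle\ge F_*\ \text{ for all }u\}$$
is closed and convex, and it is nonempty by $(\mathbf H_2)$. Condition (4) holds for every $(x,y)\in\mathcal S$ and every $z\in\mathcal Z$. Let $z^*$ be the element of least norm of $\mathcal Z$, and define the Lagrangian gap and the residuals by
$$G(u)=F(u)-F_*+\langle z^*,Mu-c\rangle\ge0,\qquad r_n=Mu_n-c.$$

The main result is the following:

**Theorem 1** *Let hypothesis* (H) *hold. Every sequence $(u_n)$ satisfying* (1)–(3) *converges weakly to a point in $\mathcal S$. Moreover,*
$$\|\gamma r_n-\lambda_nz^*\|+\|u_n-u_{n-1}\|=o\big(T_n^{-1/2}\big),\tag{5}$$
$$G(u_n)=o\Big(\frac1{T_n\lambda_n}\Big),\qquad F(u_n)-F_*=-\frac{\lambda_n}{\gamma}\|z^*\|^2+o\Big(\frac1{T_n\lambda_n}\Big).\tag{6}$$

## 3 Convergence analysis and rate

Throughout this section, (H) holds and $u^*=(x^*,y^*)\in\mathcal S$ is fixed but arbitrary. Inequalities are asserted for all sufficiently large $n$. The letter $C$ denotes constants that do not depend on $n$. Set
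$$\theta_n=\tau_n/T_n,\qquad b_n=\lambda_n\sqrt{T_n}.$$

**Lemma 2** *The following hold:*

(i) *$T_n\to\infty$, $\ 0\le T_{n+1}-T_n\le2\tau_n$, $\ \tau_n^2/T_n\to\nu$, and $\lambda_n-\lambda_{n+1}=O(\theta_n\lambda_n)$.*

(ii) *The sequence $(b_n)$ has bounded variation, $\lambda_n\to0$, and $\inf T_n\lambda_n>0$.*

(iii) *$\sum\theta_n=+\infty$, $\ \sum\theta_n^2<+\infty$, and $\sum\tau_n\lambda_n^3<+\infty$.*

*In particular, eventually $\tau_n^2\le T_n$, and the ratio of consecutive terms tends to $1$ for each of $(\tau_n)$, $(T_n)$, $(\lambda_n)$ and $(\theta_n)$.*

*Proof* By $(\mathbf H_3)$, $\tau_{n+1}/\tau_n\to1$.

In case (a), the Stolz–Cesàro theorem gives $\tau_n^2/T_n\to\nu$. Hence $\theta_n\to0$ and $T_{n+1}/T_n\to1$. The summability assumption shows that $(b_n)$ is bounded and that $\sum(b_{n+1}-b_n)_+<+\infty$. Being positive, $(b_n)$ has bounded variation. Both $\theta_n^2$ and $\tau_n\lambda_n^3$ are $O(\tau_nT_n^{-3/2})=O(T_n^{-1/2}-T_{n+1}^{-1/2})$, so they are summable.

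In case (b), we have $\nu=0$, $\ 0\le T_{n+1}-T_n\le1$, and $\lambda_n-\lambda_{n+1}\le\Lambda\lambda_n^2\le\theta_n\lambda_n$. Also, $b_n^2=\lambda_n/\Lambda$ is nonincreasing, and $\theta_n=\Lambda\tau_n\lambda_n$ is square-summable.

In both cases, $\log(T_{n+1}/T_n)\le2\theta_n$ gives $\sum\theta_n=+\infty$. The other assertions follow directly. □

We now change variables. Set $N=I-\gamma AA^*$ and
$$w_n=(x_n-\gamma A^*r_n,\ y_n),\qquad d_n=w_n-w_{n-1},\qquad e_n=d_{n+1}-\beta_nd_n,$$
so that $Mw_n-c=Nr_n$. Write $p_n=\nabla f(\tilde x_n)$, and let $\xi_n\in\partial_{\eta_n}g(y_{n+1})$ be the element selected in (3). Set
$$\zeta_n=(p_n,\xi_n)+M^*z^*,\qquad \delta_n=p_n+A^*z^*=p_n-\nabla f(x^*).$$

The point $w_n$ is the image of $u_n$ under a fixed affine map, and such a map commutes with extrapolation. Therefore, (2) and (3) become
$$e_n=-\lambda_n\zeta_n-M^*(\gamma r_{n+1}-\lambda_nz^*).\tag{7}$$
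Both blocks now involve the same residual. The first component of $e_n$ is $-s_n$, where $s_n=\lambda_np_n+\gamma A^*r_{n+1}$.

We shall evaluate $G$ at the auxiliary points
$$\bar u_{n+1}=(\bar x_{n+1},y_{n+1}):=(x_{n+1}-s_n,\ y_{n+1})=w_{n+1}-\lambda_n(p_n,0).$$
With $j_n=\lambda_np_n-\lambda_{n-1}p_{n-1}$, these definitions and (2) give
$$\bar u_{n+1}-\bar u_n=d_{n+1}-(j_n,0),\qquad \gamma A^*(r_{n+1}-r_n)=s_n-s_{n-1}-j_n,\tag{8}$$
$$\bar x_{n+1}-\tilde x_n=-2s_n+\gamma A^*\big[(r_{n+1}-r_n)-\beta_n(r_n-r_{n-1})\big].\tag{9}$$

The quantity dissipated at each iteration will be
$$D_n=T_n\|e_n\|^2+T_n\|r_{n+1}-r_n\|^2+\frac{\|d_n\|^2}{\theta_n}+\tau_n\lambda_n\|\delta_n\|^2.$$
Write $\Delta_n=D_n+D_{n-1}+D_{n-2}$. We call a real sequence $(a_n)$ *negligible* if
$$\sum(|a_n|-\varepsilon\Delta_n)_+<+\infty\qquad\text{for every }\varepsilon>0.$$
Negligible sequences form a vector space. It contains the summable sequences and those of the form $o(1)\Delta_n$. By Young's inequality, it also contains $\sqrt{\chi_n\Delta_n}$ whenever $(\chi_n)$ is nonnegative and summable.

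**Lemma 3** *We have*
$$T_n\|\bar x_{n+1}-\tilde x_n\|^2\le C(D_n+D_{n-1}).\tag{10}$$
*With $\epsilon_n=\frac L2\|\bar x_{n+1}-\tilde x_n\|^2+\eta_n$, the following sequences are negligible:*
$$T_n\lambda_n\epsilon_n,\qquad T_n\|j_n\|\big(\|j_n\|+\|s_n\|+\|s_{n-1}\|\big),\qquad T_n\lambda_n\|\delta_n\|\|j_n\|,\qquad \tau_n\lambda_n^2\|\delta_n\|\|p_n\|.$$

*Proof* Inequality (10) follows from (9) and $\|s_n\|\le\|e_n\|$. Together with $\lambda_n\to0$ and $(\mathbf H_6)$, it settles the first sequence.

Next, $\|x_k-x_{k-1}\|\le\|d_k\|+C\|r_k-r_{k-1}\|$. Using this for $k=n$ and $k=n-1$, along with $1/T_n\le\theta_n$, we get
$$\|p_n-p_{n-1}\|^2\le L^2\|\tilde x_n-\tilde x_{n-1}\|^2\le C\theta_n\Delta_n.$$
Moreover, $\|p_n\|\le C+\|\delta_n\|$, and $\theta_n^2\|\delta_n\|^2\le\theta_nD_n/(T_n\lambda_n)\le C\theta_nD_n$. Since $j_n=(\lambda_n-\lambda_{n-1})p_n+\lambda_{n-1}(p_n-p_{n-1})$, it follows that
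$$\|j_n\|\le C\lambda_n\big(\theta_n+\sqrt{\theta_n\Delta_n}\big).$$
Recall that $(b_n)$ is bounded and $\|\delta_n\|^2\le\Delta_n/(\tau_n\lambda_n)$. The last three sequences are then bounded, up to a constant factor, by
$$\theta_n^2+\sqrt{\theta_n^2\Delta_n}+\sqrt{\theta_n}\,\Delta_n,\qquad \sqrt{\tau_n\lambda_n^3\Delta_n}+\sqrt{\lambda_n}\,\Delta_n,\qquad \sqrt{\tau_n\lambda_n^3\Delta_n}+\lambda_n\Delta_n,$$
respectively. These are negligible by Lemma 2. □

Now set $Q(z)=\frac1{2\gamma}\langle Nz,z\rangle$, and
$$G_n=G(\bar u_n),\qquad\Phi_n=G_n-\langle z^*,Nr_n\rangle,\qquad\psi_n=Q(\gamma r_n).$$

**Lemma 4** *There is a nonnegative negligible sequence $(a_n)$ such that*
$$T_n\Big[\langle e_n,d_{n+1}\rangle+\lambda_n(\Phi_{n+1}-\Phi_n)+\psi_{n+1}-\psi_n+Q(\gamma r_{n+1}-\gamma r_n)\Big]\le a_n\tag{11}$$
*and, for every $u=(x,y)$ in the domain of $G$,*
$$\tau_n\Big[\langle e_n,w_{n+1}-u\rangle+\lambda_n\big(G_{n+1}-G(u)\big)+\langle\gamma r_{n+1}-\lambda_nz^*,M(w_{n+1}-u)\rangle+\frac{\lambda_n}{2L}\|p_n-\nabla f(x)\|^2\Big]\le a_n.\tag{12}$$

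*Proof* Since $f$ is convex with $L$-Lipschitz gradient (see [5, Theorem 18.15]), we have
$$f(\bar x_{n+1})\le f(\tilde x_n)+\langle p_n,\bar x_{n+1}-\tilde x_n\rangle+\tfrac L2\|\bar x_{n+1}-\tilde x_n\|^2,$$
$$f(\tilde x_n)\le f(x)+\langle p_n,\tilde x_n-x\rangle-\tfrac1{2L}\|p_n-\nabla f(x)\|^2.$$
Adding these to the inequality that defines $\xi_n\in\partial_{\eta_n}g(y_{n+1})$, we obtain
$$G_{n+1}\le G(u)+\langle\zeta_n,\bar u_{n+1}-u\rangle+\epsilon_n-\tfrac1{2L}\|p_n-\nabla f(x)\|^2.\tag{13}$$

Take $u=\bar u_n$ in (13), multiply by $\lambda_n$, and use (7) and (8). This gives
$$\lambda_n(G_{n+1}-G_n)+\langle e_n,d_{n+1}\rangle+\langle\gamma r_{n+1}-\lambda_nz^*,N(r_{n+1}-r_n)\rangle\le\lambda_n\epsilon_n-\lambda_n\langle\delta_n,j_n\rangle.$$
But $\gamma\langle r_{n+1},N(r_{n+1}-r_n)\rangle=\psi_{n+1}-\psi_n+Q(\gamma r_{n+1}-\gamma r_n)$, so (11) follows from Lemma 3.

For a general $u$, substitute $\bar u_{n+1}=w_{n+1}-\lambda_n(p_n,0)$ and (7) into (13). The bracket in (12) is then at most $\lambda_n\epsilon_n-\lambda_n^2\langle\delta_n,p_n\rangle$, and Lemma 3 applies again. □

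The form $Q$ may be indefinite, and its negative part will be absorbed by the inertial terms. Hypothesis $(\mathbf H_5)$ says that $\gamma\|A\|^2\big(1-\frac1{2(1+\beta)}\big)<1$. We can therefore fix $0<\kappa<\omega$ with $\gamma\|A\|^2(1-\kappa/2)<1$, where
$$\omega=\tfrac12\ \text{ if }\beta=1,\qquad \tfrac12\le\omega<\tfrac1{1+\beta}\ \text{ if }\beta<1.$$
There is then $\sigma>0$ such that
$$Q(z)\ge\sigma\|z\|^2-\tfrac\kappa4\|A^*z\|^2\qquad\text{for all }z\in Z.\tag{14}$$
Define $v_n=w_n+(\tau_{n-1}-1)d_n$, and observe that $v_{n+1}-v_n=\tau_ne_n$.

**Lemma 5** *There are $\mu>0$ and a sequence $(k_n)$, with $k_n/T_n$ tending to a positive limit, such that $K_n=\frac12\|v_n-u^*\|^2+k_n\|d_n\|^2$ satisfies*
$$\langle e_n,T_nd_{n+1}+\tau_n(w_{n+1}-u^*)\rangle\ge K_{n+1}-K_n+(\kappa+\mu)T_n\|e_n\|^2+\mu\frac{\|d_n\|^2}{\theta_n}.\tag{15}$$

*Proof* Set $R_n=T_n-\tau_n(\tau_n-1)$, so that $R_n/T_n\to1-\nu>0$. The left-hand side of (15) equals
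$$\tfrac12\|v_{n+1}-u^*\|^2-\tfrac12\|v_n-u^*\|^2+\tfrac12\tau_n^2\|e_n\|^2+R_n\langle e_n,d_{n+1}\rangle.$$
We have
$$2\langle e_n,d_{n+1}\rangle=\|e_n\|^2+\|d_{n+1}\|^2-\beta_n^2\|d_n\|^2,\qquad \|e_n\|^2\le(1+\beta_n)\big(\|d_{n+1}\|^2+\beta_n\|d_n\|^2\big).$$
Hence, with $m=\omega-\frac12\ge0$,
$$\langle e_n,d_{n+1}\rangle\ge\omega\|e_n\|^2+\pi_n\|d_{n+1}\|^2-\pi_n'\|d_n\|^2,$$
where $\pi_n=\frac12-m(1+\beta_n)$ and $\pi_n'=\frac12\beta_n^2+m\beta_n(1+\beta_n)$.

Take $k_n=R_{n-1}\pi_{n-1}$. Since either $\nu=0$ or $\omega=\frac12$, we have $(\frac12\tau_n^2+\omega R_n)/T_n\to\omega>\kappa$. It remains to show that $\theta_n(k_n-R_n\pi_n')$ has a positive limit.

If $\beta<1$, this limit is $(\lim\tau_n)\big(\frac{1-\beta^2}2-m(1+\beta)^2\big)$, which is positive by the choice of $\omega$. This also shows that $\lim\pi_n>0$.

If $\beta=1$, then $m=0$ and we are in case (a). We have $\tau_n(1-\beta_n)=1+\tau_n-\tau_{n-1}\to1+\nu$, and
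$$\frac{R_n-R_{n-1}}{\tau_n}=\frac{2\tau_{n-1}-(\tau_n-\tau_{n-1})(\tau_n+\tau_{n-1}-1)}{\tau_n}\to2(1-\nu).$$
Therefore,
$$2\theta_n(k_n-R_n\pi_n')=\tau_n(1-\beta_n^2)\frac{R_n}{T_n}-\theta_n(R_n-R_{n-1})\to2(1-\nu^2)-2\nu(1-\nu)=2(1-\nu),$$
which is positive. □

We shall use the following fact about real sequences, which is [15, Lemma 7].

**Lemma 6** *Let $(P_n)$, $(D_n')$, $(\chi_n)$ and $(\chi_n')$ be nonnegative, with $(\chi_n)$ and $(\chi_n')$ summable. If $(1-\chi_n)P_{n+1}-P_n+D_n'\le\chi_n'$ for all large $n$, then $(P_n)$ converges and $(D_n')$ is summable.*

Define $\rho_n=\gamma r_n-\lambda_nz^*$ and
$$\mathcal E_n=T_n\big(\lambda_nG_n+\|\rho_n\|^2+\|d_n\|^2\big),$$
$$V_n=T_n\big(\lambda_nG_n+Q(\rho_n)\big)=T_n(\lambda_n\Phi_n+\psi_n)+b_n^2Q(z^*),\tag{16}$$
$$W_n=V_n+\tfrac\kappa2T_n\|s_{n-1}\|^2+K_n.$$

**Proposition 7** *The sequence $(D_n)$ is summable, $(W_n)$ converges, and $(\mathcal E_n)$ and $(w_n)$ are bounded. Moreover, $T_n\|A^*\rho_n\|^2\to0$.*

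*Proof* **Step 1: the energy inequality.** For $u=u^*$, the bracket in (12) equals
$$\langle e_n,w_{n+1}-u^*\rangle+\lambda_n\Phi_{n+1}+2\psi_{n+1}+\tfrac{\lambda_n}{2L}\|\delta_n\|^2.$$
When we add (11) and (12), the terms in $\Phi$ and $\psi$ sum to
$$V_{n+1}-V_n+\Gamma_n-(b_{n+1}^2-b_n^2)Q(z^*),$$
where
$$\Gamma_n=\big[\lambda_n(T_n+\tau_n)-\lambda_{n+1}T_{n+1}\big]\Phi_{n+1}+\big[T_n+2\tau_n-T_{n+1}\big]\psi_{n+1}.$$
The sequence $(b_{n+1}^2-b_n^2)$ is absolutely summable, by Lemma 2.

Next, apply (14) and (8), along with $\|s_n-s_{n-1}\|^2\le2\|s_n\|^2+2\|s_{n-1}\|^2$ and $\|s_n\|\le\|e_n\|$. Up to a negligible sequence, they give
$$T_nQ(\gamma r_{n+1}-\gamma r_n)\ge\sigma\gamma^2T_n\|r_{n+1}-r_n\|^2-\kappa T_n\|e_n\|^2+\tfrac\kappa2\big(T_{n+1}\|s_n\|^2-T_n\|s_{n-1}\|^2\big).$$
Indeed, the omitted terms are those involving $j_n$, which are covered by Lemma 3, and $\frac\kappa2(T_{n+1}-T_n)\|s_n\|^2\le\kappa\theta_nD_n$.

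Combining this with (15), we find $\varepsilon>0$ and a negligible sequence $(a_n')$ such that
$$W_{n+1}-W_n+\Gamma_n+4\varepsilon D_n\le a_n'.\tag{17}$$

**Step 2: a lower bound for $\Gamma_n$.** We claim that, up to a negligible sequence,
$$\Gamma_n\ge-\chi_n(1+\mathcal E_{n+1})\tag{18}$$
for some nonnegative summable sequence $(\chi_n)$.

In case (a), the coefficient of $\psi_{n+1}$ vanishes. Since $(T_n+\tau_n)^2=T_nT_{n+1}+\tau_n^2$, the coefficient of $\Phi_{n+1}$ can be written as
$$\sqrt{T_{n+1}}\,(b_n-b_{n+1}+h_n),\qquad\text{with }\ 0\le h_n\le\tfrac12b_n\theta_n^2.$$
Using $G_{n+1}\ge0$ and $(b_{n+1}-b_n)_+\le b_{n+1}(b_{n+1}/b_n-1)_+$, we obtain
$$\Gamma_n\ge-\Big(\frac{b_{n+1}}{b_n}-1\Big)_+T_{n+1}\lambda_{n+1}G_{n+1}-C\big(|b_{n+1}-b_n|+\theta_n^2\big)\sqrt{T_{n+1}}\|r_{n+1}\|.$$
As $\sqrt{T_n}\|r_n\|\le C(1+\mathcal E_n)$, this proves (18).

In case (b), the coefficient of $\Phi_{n+1}$ is $\tau_n\lambda_n$, and that of $\psi_{n+1}$ lies in $[1,2\sup\tau_n]$. From (14) and $\gamma A^*r_{n+1}=s_n-\lambda_np_n$, we get
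$$\Gamma_n\ge\sigma\gamma^2\|r_{n+1}\|^2-C\lambda_n\|r_{n+1}\|-C\|s_n\|^2-C\lambda_n^2\|p_n\|^2\ge-C\lambda_n^2-C\lambda_nD_n.$$
The right-hand side is negligible, so (18) holds here too.

**Step 3: a lower bound for $W_n$.** Write $G(x,y)=f_0(x)+g_0(y)$, where
$$f_0(x)=f(x)-f(x^*)+\langle A^*z^*,x-x^*\rangle,\qquad g_0(y)=g(y)-g(y^*)+\langle B^*z^*,y-y^*\rangle.$$
Both functions are nonnegative, by (4), and $\|\nabla f_0\|^2\le2Lf_0$. Since $\delta_{n-1}=\nabla f_0(\tilde x_{n-1})$, inequality (10) gives
$$\|\delta_{n-1}\|^2\le CG_n+C(D_{n-1}+D_{n-2})/T_n.$$
Now $A^*\rho_n=s_{n-1}-\lambda_{n-1}\delta_{n-1}+(\lambda_{n-1}-\lambda_n)A^*z^*$, and so
$$T_n\|A^*\rho_n\|^2\le2T_n\|s_{n-1}\|^2+C\lambda_n(\mathcal E_n+D_{n-1}+D_{n-2})+C\theta_n^2.\tag{19}$$
Set $P_n=1+W_n+\varepsilon(2D_{n-1}+D_{n-2})$. By (14) and (19), there is $\mu'>0$ such that
$$P_n\ge\tfrac12+\mu'\mathcal E_n+\tfrac12\|v_n-u^*\|^2.\tag{20}$$

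**Step 4: conclusion.** In (17) and (18), bound the total negligible term by $\varepsilon\Delta_n$ plus a nonnegative summable sequence $(\chi_n')$. Observe that
$$4D_n-\Delta_n=D_n+(2D_n+D_{n-1})-(2D_{n-1}+D_{n-2}).$$
In view of (20), we obtain
$$(1-C\chi_n)P_{n+1}-P_n+\varepsilon D_n\le\chi_n'.$$
By Lemma 6, $(P_n)$ converges and $(D_n)$ is summable. Hence $(W_n)$ converges, and $(\mathcal E_n)$ and $(v_n)$ are bounded. The sequence $(w_n)$ is bounded as well, because $\tau_{n-1}^2\|d_n\|^2\le\mathcal E_n$. The last assertion follows from (19). □

From now on, every negligible sequence is summable. Our next goal is to prove that $\mathcal E_n\to0$. For the critical steps, this requires comparing the iterates with points outside $\mathcal S$. The minimality of $\|z^*\|$ enters through the following lemma.

**Lemma 8** *For every $\varepsilon>0$, there is $h\in X\times Y$ such that $\|Mh-z^*/\gamma\|\le\varepsilon$ and $G(u^*+th)\le\varepsilon t$ for all sufficiently small $t>0$.*

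*Proof* Consider the set
$$\mathcal K=\{(Mh,m)\in Z\times\mathbf R:\ h\in X\times Y,\ G(u^*+th)\le tm\text{ for some }t>0\}.$$
Since $G$ is convex and $G(u^*)=0$, the defining inequality persists when $t$ decreases. Thus $\mathcal K$ is a convex cone. It contains $(0,1)$, as well as $(Mu-c,G(u))$ for every $u$ in the domain of $G$. It suffices to show that $(z^*/\gamma,0)\in\overline{\mathcal K}$.

Otherwise, the separation theorem provides $z\in Z$ and $a\ge0$ such that $\langle z,z^*\rangle<0$ and $\langle z,Mu-c\rangle+aG(u)\ge0$ on the domain of $G$. For small $t>0$, we then have
$$G(u)+t\langle z,Mu-c\rangle\ge(1-ta)G(u)\ge0.$$
This means that $z^*+tz\in\mathcal Z$. But $\|z^*+tz\|<\|z^*\|$ for small $t$, which is impossible. □

**Proposition 9** *The sequence $(\mathcal E_n)$ converges to zero.*

*Proof* Set $U_n=V_n+\frac12T_n\|d_n\|^2$. By the last assertion of Proposition 7,
$$U_n=T_n\Big(\lambda_nG_n+\frac1{2\gamma}\|\rho_n\|^2+\frac12\|d_n\|^2\Big)+o(1).\tag{21}$$
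Thus $U_n\to0$ along a sequence of indices if, and only if, $\mathcal E_n\to0$ along it. We shall prove that $U_n$ cannot increase quickly, and that $\mathcal E_n$ is small on average. Below, $(\chi_n)$ denotes nonnegative summable sequences.

**Step 1: slow increase.** In (11), use $2\langle e_n,d_{n+1}\rangle\ge\|d_{n+1}\|^2-\|d_n\|^2$ and $T_n|Q(\gamma r_{n+1}-\gamma r_n)|\le CD_n$. By (16), we get
$$T_n\big(\lambda_n\Phi_{n+1}+\psi_{n+1}+\tfrac12\|d_{n+1}\|^2\big)\le U_n-b_n^2Q(z^*)+\chi_n.$$
The sequences $T_n\lambda_n\Phi_n$, $T_n\psi_n$ and $T_n\|d_n\|^2$ are bounded. Replacing $T_n$ and $\lambda_n$ by $T_{n+1}$ and $\lambda_{n+1}$ therefore changes the left-hand side by $O(\theta_n)$. Since $(b_n^2)$ has bounded variation, we obtain
$$U_{n+1}\le U_n+C\theta_n+\chi_n.\tag{22}$$

**Step 2: comparison with moving points.** Fix $\varepsilon>0$, take $h$ as in Lemma 8, and apply (12) with $u=u^*+\lambda_nh$. Write $\hat\rho_n=\gamma r_{n+1}-\lambda_nz^*$, so that $\sqrt{T_n}\|\hat\rho_n-\rho_{n+1}\|\to0$. We have
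$$\langle\hat\rho_n,M(w_{n+1}-u)\rangle=\tfrac1\gamma\|\hat\rho_n\|^2+\lambda_n\langle\hat\rho_n,z^*/\gamma-Mh\rangle-\gamma\langle A^*\hat\rho_n,A^*r_{n+1}\rangle.$$
After multiplication by $T_n$, the second term is at most $C\varepsilon$ in absolute value, with $C$ independent of $\varepsilon$ and $h$. The third term tends to zero, by Proposition 7. Furthermore,
$$T_n\lambda_nG(u)\le b_n^2\varepsilon,\qquad T_n\lambda_n|\langle e_n,h\rangle|\le b_n\sqrt{D_n}\,\|h\|\to0.$$
Since $\tau_n=\theta_nT_n$, inequality (12) yields
$$\tau_n\langle e_n,w_{n+1}-u^*\rangle+\theta_nT_{n+1}\big(\lambda_{n+1}G_{n+1}+\tfrac1\gamma\|\rho_{n+1}\|^2\big)\le a_n+\big(C\varepsilon+o(1)\big)\theta_n.$$
Neither the left-hand side nor $a_n$ depends on $\varepsilon$. We may therefore replace the right-hand side by $a_n+o(\theta_n)$.

Now set $J_n=\frac12\|w_n-u^*\|^2+(\tau_{n-1}-1)\langle d_n,w_n-u^*\rangle$. From $\tau_ne_n=\tau_nd_{n+1}-(\tau_{n-1}-1)d_n$, we get
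$$\tau_n\langle e_n,w_{n+1}-u^*\rangle=J_{n+1}-J_n+\tfrac12\|d_{n+1}\|^2-(\tau_{n-1}-1)\langle d_n,d_{n+1}\rangle.$$
Since $\tau_n\|d_n\|^2\le D_n$, the last two terms are summable, and so is $\theta_nT_{n+1}\|d_{n+1}\|^2$. Hence, with $\mu''=\min\{1,1/\gamma\}$,
$$J_{n+1}-J_n+\mu''\theta_n\mathcal E_{n+1}\le\chi_n+o(\theta_n).\tag{23}$$

**Step 3: averages.** Set $t_n=\sum_{k=1}^{n-1}\theta_k$, so that $t_n\to\infty$ and $t_{n+1}-t_n\to0$. We have $\theta_k(\tau_k\|d_k\|)^2\le D_k$, which is summable. Consequently, we can choose indices $m^-_n$ and $m^+_n$ with
$$t_{m_n^-}\in[t_n-2,\ t_n-1],\qquad t_{m_n^+}\in[t_n+1,\ t_n+2],$$
along which $\tau_k\|d_k\|\to0$. From $\|d_k\|^2\le\theta_kD_k$ and the Cauchy–Schwarz inequality,
$$\|w_{m_n^+}-w_{m_n^-}\|^2\le\Big(\sum_{k=m_n^-}^{m_n^+}\theta_k\Big)\Big(\sum_{k\ge m_n^-}D_k\Big)\to0.$$
As $(w_n)$ is bounded, it follows that $J_{m_n^+}-J_{m_n^-}\to0$. Summing (23), we conclude that
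$$\sum_{k=m_n^-}^{m_n^+-1}\theta_k\mathcal E_{k+1}\to0.\tag{24}$$

**Step 4: conclusion.** Fix $\varepsilon\in(0,1)$. The indices $k<n$ with $t_k\ge t_n-\varepsilon$ all appear in (24), and the sum of their weights $\theta_k$ tends to $\varepsilon$. Among them, we can thus select $i_n$ such that $\mathcal E_{i_n+1}\to0$. By (22),
$$U_n\le U_{i_n+1}+C\varepsilon+o(1).$$
Hence $\limsup U_n\le C\varepsilon$, with $C$ independent of $\varepsilon$. The result follows from (21). □

*Proof of Theorem 1* Estimate (5) follows from Proposition 9, along with $T_n\|r_n-r_{n-1}\|^2\to0$ and $\|u_n-u_{n-1}\|\le\|d_n\|+C\|r_n-r_{n-1}\|$.

Since $x_n=\bar x_n+s_{n-1}$ and $\|\nabla f_0\|^2\le2Lf_0$, the descent lemma gives
$$G(u_n)\le2G_n+L\|s_{n-1}\|^2.$$
Therefore, $T_n\lambda_nG(u_n)\to0$. The second part of (6) follows from (5), because $F(u_n)-F_*=G(u_n)-\langle z^*,r_n\rangle$ and $T_n^{-1/2}=b_n/(T_n\lambda_n)$.

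In particular, $r_n\to0$ and $F(u_n)\to F_*$. By weak lower-semicontinuity, every weak sequential cluster point of $(u_n)$ lies in $\mathcal S$.

Finally, Propositions 7 and 9 show that $W_n-\frac12\|v_n-u^*\|^2\to0$, so $\|v_n-u^*\|$ converges. Also,
$$v_n-u_n=(\tau_{n-1}-1)d_n-(\gamma A^*r_n,0)\to0.$$
Hence $\|u_n-u^*\|$ converges for every $u^*\in\mathcal S$, and Opial's Lemma [16] completes the proof. □

### 3.1 Convergence rate

We now specialize Theorem 1 to Nesterov's extrapolation.

**Corollary 10** *Let $(\mathbf H_1)$ and $(\mathbf H_2)$ hold, and let $\gamma>0$ satisfy $\gamma\|A\|^2<4/3$. Take*
$$\beta_n=1-\frac{\alpha}{n+n_0},\qquad\lambda_n=\frac a{n^q},$$
*with $\alpha>2$, $n_0\ge\alpha-1$, $a>0$ and $1\le q\le2$, and assume that $\sum n^{2-q}\eta_n<+\infty$. Then $(u_n)$ converges weakly to a point in $\mathcal S$. If $q=1$, we also have*
$$n\,(Ax_n+By_n-c)\to\frac a\gamma z^*\ \text{ strongly},\qquad n\,\big(F(u_n)-F_*\big)\to-\frac a\gamma\|z^*\|^2,$$
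*while $G(u_n)$ and $\|u_n-u_{n-1}\|$ are $o(1/n)$.*

*Proof* Here $\nu=1/(\alpha-1)$ and $T_n=n(n+2n_0-1)/(\alpha-1)$. It follows that $n\theta_n\to1$, that $T_n\lambda_n$ is of order $n^{2-q}$, and that
$$b_{n+1}/b_n=1+(1-q)/n+O(n^{-2}).$$
Thus (H) holds with alternative (a), and Theorem 1 applies. □

For $q=1$, the vectors $\gamma r_n/\lambda_n$ converge strongly to $z^*$. The method thus solves the dual problem too, without updating a dual variable.

**Remark 11** If $\tau_n=(n+1)^p$ with $0\le p<1$, then $\theta_n=\frac{1+p}{2n}+O(n^{-2})$. The same computation shows that $(\mathbf H_4)$ holds for $\lambda_n=an^{-q}$ whenever $\frac{1+p}2\le q\le1+p$. In particular, for the algorithm in [15], the exponent $q=1/2$ becomes admissible, provided that $\sum\sqrt n\,\eta_n<+\infty$. It gives the last-iterate rate $O(n^{-1/2})$.

## 4 Illustration

This section shows what can happen outside the parameter range of Theorem 1. Throughout, $(\mathbf H_3)$ holds, $T_n=2\sum_{k<n}\tau_k$, $\gamma>0$, and $\eta_n=0$. As in Lemma 2, we have $\tau_n^2/T_n\to\nu<1$. The auxiliary notation of Sect. 3 is no longer in force.

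### 4.1 Steps above the critical size

**Theorem 12** *Let $(\lambda_n)$ be positive and nonincreasing, with $\lambda_n\to0$ and $\lambda_{n+1}/\lambda_n\to1$. Suppose that $\sup T_n\lambda_n^2=+\infty$. Then there is a problem with $X=Z=\mathbf R$, $Y=\mathbf R^2$ and $A=0$, satisfying $(\mathbf H_1)$ and $(\mathbf H_2)$, for which no sequence given by* (1)–(3) *converges.*

*Proof* **Step 1: the problem.** Choose increasing indices $n_k$, for $k\ge1$, and set
$$c_k=\lambda_{n_k}/12,\qquad I_k=\{n:\ T_{n_k}/4\le T_n<T_{n_k}\}.$$
By taking each $n_k$ large enough, we can ensure that
$$4^{-k}T_{n_k}\lambda_{n_k}^2\ge12k,\qquad\text{and}\qquad 2\lambda_n<c_{k-1}\ \text{ for all }n\in I_k,\ k\ge2.\tag{25}$$
For $y=(s,t)$, define
$$\ell_k(s,t)=4^{-k}\big(t-c_k(2+(-1)^ks)\big),\qquad\phi=\sup_{k\ge1}\ell_k.$$
The function $\phi$ is convex and Lipschitz. It is nonnegative, since $\ell_k\to0$ pointwise, and it vanishes on $[-1,1]\times\{0\}$.

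Take $f=0$, $A=0$, $B(s,t)=t$, $c=0$ and
$$g(s,t)=-\gamma t+\phi(s,t)+\iota_{[-1,1]}(s),$$
where $\iota$ denotes the indicator function. Then (4) holds at $y=(0,0)$ with $z=\gamma$.

**Step 2: the second coordinate.** Write $y_n=(s_n,t_n)$, and note that $|s_n|\le1$ for $n\ge2$. By (3),
$$(1+\gamma)t_{n+1}=(1+\beta_n)t_n-\beta_nt_{n-1}+\lambda_n(\gamma-\vartheta_n),$$
where $\vartheta_n\in[0,1/4]$ is the second component of a subgradient of $\phi$ at $y_{n+1}$.

The quotients $t_{n+1}/\lambda_n$ satisfy a linear recursion with bounded forcing term. Its companion matrices converge to a matrix whose eigenvalues solve $(1+\gamma)z^2-(1+\beta)z+\beta=0$. Both roots lie in the open unit disk, because $\beta<1+\gamma$ and $1+\beta<1+\gamma+\beta$. In a suitable norm, these matrices are thus eventually uniform contractions. Hence $(t_{n+1}/\lambda_n)$ is bounded, and $t_n\to0$.

For each fixed $k\ge2$, the subgradient inequality gives
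$$\vartheta_n(c_{k-1}-t_{n+1})\le\phi(s_{n+1},c_{k-1})\le4^{-k}c_{k-1}.$$
So $\limsup\vartheta_n\le4^{-k}$ for every $k$, that is, $\vartheta_n\to0$. The sequence $(t_{n+1}/\lambda_n-1)$ then satisfies the same recursion with a vanishing forcing term, and so $t_{n+1}/\lambda_n\to1$.

By (25), for large $k$ and $n\in I_k$, we obtain $6c_k\le t_{n+1}<c_{k-1}$. At the point $y_{n+1}$, it follows that
$$\ell_j<0\ \ (j<k),\qquad\ell_k\ge4^{-k}t_{n+1}/2,\qquad\ell_j\le4^{-k}t_{n+1}/4\ \ (j>k).$$
The $\ell_j$ have a common Lipschitz constant, so $\phi=\ell_k$ in a neighborhood of $y_{n+1}$.

**Step 3: the first coordinate.** Let $k$ be large and even, and suppose that $s_{n+1}<1$ for all $n\in I_k$. For these $n$, the normal cone to $[-1,1]$ at $s_{n+1}$ contains no positive number. Hence (3) and (25) give
$$s_{n+1}-s_n-\beta_n(s_n-s_{n-1})\ge4^{-k}c_k\lambda_n\ge k/T_{n_k}.$$
In terms of $v_n=s_n+(\tau_{n-1}-1)(s_n-s_{n-1})$, we have, for $n\in I_k$,
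$$v_{n+1}-v_n\ge\frac{k\tau_n}{T_{n_k}},\qquad s_{n+1}-s_n=\frac{v_{n+1}-s_n}{\tau_n}.\tag{26}$$

Split $I_k$ into three consecutive blocks, according to whether $T_n/T_{n_k}$ lies in $[\frac14,\frac12)$, $[\frac12,\frac34)$ or $[\frac34,1)$. On each block, $\sum\tau_n/T_{n_k}\to\frac18$ as $k\to\infty$. Since $\tau_n^2\le T_{n_k}$ there, on each block we have
$$\sum\frac1{\tau_n}\ge\sum\frac{\tau_n}{T_{n_k}}\ge\frac19.$$
By (26), $v_n$ is increasing on $I_k$ and gains at least $k/9$ across the middle block. Thus, either $v_{n+1}\le-k/18$ throughout the first block, or $v_{n+1}\ge k/18$ throughout the third. Across the block in question, $s_n$ changes by at least $(k/18-1)/9$. For large $k$, this contradicts $|s_n|\le1$.

Therefore, $s_{n+1}=1$ for some $n\in I_k$, for every large even $k$. By symmetry, $s_{n+1}=-1$ for some $n\in I_k$, for every large odd $k$. □

### 4.2 Small steps and large relaxation

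**Proposition 13** *Let $(\lambda_n)$ be positive.*

(i) *If $\sum\tau_n\lambda_n<+\infty$, there is a problem with $A=0$, satisfying $(\mathbf H_1)$ and $(\mathbf H_2)$, for which some sequence of iterates stays at distance at least $1$ from $\mathcal S$.*

(ii) *If $\gamma>\frac{2(1+\beta)}{1+2\beta}$, there is a problem with $\|A\|=1$, satisfying $(\mathbf H_1)$ and $(\mathbf H_2)$, for which some sequence of iterates is unbounded.*

*Proof* Let $X=Y=Z=\mathbf R$, $f=0$, $B=0$ and $c=0$.

For (i), take $A=0$ and $g(y)=|y|$, and start from $y_0=y_1=1+\sum\tau_n\lambda_n$. The points $v_n=y_n+(\tau_{n-1}-1)(y_n-y_{n-1})$ satisfy $|v_{n+1}-v_n|\le\tau_n\lambda_n$, so $v_n\ge1$. Since $y_{n+1}$ is a convex combination of $y_n$ and $v_{n+1}$, we have $y_n\ge1$ for all $n$. But $\mathcal S=\mathbf R\times\{0\}$.

For (ii), take $A=1$ and $g=0$. Then $\hat x_n=(-1)^nx_n$ satisfies
$$\hat x_{n+1}=(\gamma-1)\big((1+\beta_n)\hat x_n+\beta_n\hat x_{n-1}\big).$$
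The coefficients are nonnegative, and their sum tends to $(\gamma-1)(1+2\beta)>1$. If $\hat x_0,\hat x_1>0$, it follows that $\hat x_n\to+\infty$. □

### 4.3 The accelerated method

Combining Corollary 10, Theorem 12 and Proposition 13(i), we obtain the exact range of exponents.

**Corollary 14** *Fix $\alpha>2$, $n_0\ge\alpha-1$ and $a,q,\gamma>0$. Take $\beta_n=1-\alpha/(n+n_0)$, $\lambda_n=an^{-q}$ and $\eta_n=0$. The following are equivalent:*

(i) *For every problem satisfying $(\mathbf H_1)$, $(\mathbf H_2)$ and $\gamma\|A\|^2<4/3$, every sequence given by* (1)–(3) *converges weakly to a solution.*

(ii) *$1\le q\le2$.*

By Proposition 13(ii), the constant $4/3$ cannot be increased. Theorem 12 also rules out steps that exceed the critical size only by a slowly growing factor, such as $\lambda_n=\log(n+2)/n$.

The experiment in [15, Remark 12] uses $\alpha=3.1$ and $\lambda_n=5n^{-0.51}$. These parameters do not guarantee convergence in general. With $\lambda_n=5/n$ instead, the same iteration converges, at the rates given in Corollary 10.

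**Remark 15** The estimates in Theorem 1 are asymptotic, and we do not provide explicit constants. The case $\alpha\le2$ is not treated here.

## References

1. Attouch, H., Cabot, A.: Convergence rates of inertial forward-backward algorithms. SIAM J. Optim. **28**(1), 849–874 (2018)
2. Attouch, H., Cabot, A., Frankel, P., Peypouquet, J.: Alternating proximal algorithms for linearly constrained variational inequalities: application to domain decomposition for PDE's. Nonlinear Anal. **74**(18), 7455–7473 (2011)
3. Attouch, H., Czarnecki, M.-O.: Asymptotic behavior of coupled dynamical systems with multiscale aspects. J. Differ. Equ. **248**(6), 1315–1344 (2010)
4. Attouch, H., Peypouquet, J.: The rate of convergence of Nesterov's accelerated forward–backward method is actually faster than $1/k^2$. SIAM J. Optim. **26**(3), 1824–1834 (2016)
5. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
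6. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389
7. Boţ, R.I., Chenchene, E., Csetnek, E.R., Hulett, D.A.: Fast diagonal methods for hierarchical variational inequalities. arXiv:2612.45819
8. Boţ, R.I., Nguyen, D.-K.: Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$. SIAM J. Numer. Anal. **61**(6), 2813–2843 (2023)
9. Chambolle, A., Dossal, C.: On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl. **166**(3), 968–982 (2015)
10. Chambolle, A., Pock, T.: A remark on accelerated block coordinate descent for computing the proximity operators of a sum of convex functions. SMAI J. Comput. Math. **1**, 29–54 (2015)
11. Li, H., Fang, C., Lin, Z.: Convergence rates analysis of the quadratic penalty method and its applications to decentralized distributed optimization. arXiv:1711.10802
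12. Liang, J., Luo, T., Schönlieb, C.-B.: Improving "fast iterative shrinkage-thresholding algorithm": faster, smarter and greedier. arXiv:1811.01430
13. Malitsky, Y.: The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems. arXiv:1706.02602
14. Merchav, R., Sabach, S., Teboulle, M.: Dynamic FISTA for convex composite bilevel optimization. SIAM J. Optim. **36** (2026)
15. Molinari, C., Peypouquet, J., Roldan, F.: Alternating forward–backward splitting for linearly constrained optimization problems. Optim. Lett. **14**, 1071–1088 (2020)
16. Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bull. Am. Math. Soc. **73**, 591–597 (1967)
17. Tran-Dinh, Q.: Proximal alternating penalty algorithms for nonsmooth constrained convex optimization. Comput. Optim. Appl. **72**, 1–43 (2019). arXiv:1711.01367
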